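# STOCHASTIC ALGORITHMS WHOSE NOISE IS WEAKLY DEPENDENT ONLY AT EACH FIXED STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic algorithms with a Lipschitz mean field and steps $gn^{-\alpha}$. The noise is $s$-Hölder in the state, $0<s\le1$, and has moments of all orders. It is weakly dependent, with coefficients decaying faster than any power, *when the state is held fixed*. No dependence condition links different states. The gradient algorithm of a smooth convex function attaining its minimum converges almost surely if $\alpha>(s+1)/(2s+1)$. Under a global strong stability condition, with $g$ large enough when $\alpha=1$, the error is $O(n^{-\alpha s/(s+1)+\varepsilon})$. On bounded trajectories the weighted noise series converges if $\alpha>(2s+1)/(3s+1)$. None of these exponents can be improved, even if the errors are i.i.d. Gaussian at every fixed state. For Lipschitz noise and convex minimization, the Robbins–Monro threshold $1/2$ thus becomes $2/3$.

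**AMS Subject Classification:** Primary 62L20; Secondary 60F15.

**Key words and phrases:** Stochastic approximation, ODE method, weak dependence, state-dependent noise, step sizes.

## 1. INTRODUCTION

Let $h:\mathbf R^d\to\mathbf R^d$ be Lipschitz with constant $L$, and let $\xi_n:\mathbf R^d\to\mathbf R^d$ be random functions. We study the algorithm

$$Z_{n+1}=Z_n+c_n\big(h(Z_n)+\xi_n(Z_n)\big),\qquad c_n=gn^{-\alpha},\quad g>0,\quad 0<\alpha\le1. \tag{1}$$

The ODE method ([2], [11]) compares a bounded trajectory of (1) with the solutions of $dz/dt=h(z)$. It applies when, for every $T>0$,

$$\Delta_n(T)=\sup\Big\{\Big|\sum_{k=n}^{n'}c_k\xi_k(Z_k)\Big| :\ \sum_{k=n}^{n'}c_k\le T\Big\}\longrightarrow0 .$$

A sufficient condition is the convergence of the series

$$\sum_n c_n\xi_n(Z_n). \tag{2}$$

Doukhan and Brandière [7] obtain the convergence of weighted noise series from weak dependence. Some of their hypotheses are only marginal. They call a vector sequence weakly dependent when each coordinate is. In linear regression they constrain the two coefficients of an affine noise separately.

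This suggests a question. Suppose that the scalar coordinates of $(\xi_n(z))_n$ are weakly dependent, or even independent in time, for each fixed $z$, and that nothing is known about the dependence between different states. How much of the Robbins–Monro theory remains? The hypothesis is natural in a dosage problem: only one dose is given at a time, and experiments at a constant dose reveal only these marginal laws.

We find the exact exponents for a noise which is $s$-Hölder in $z$ and has moments of all orders. In the table, rates are understood up to a factor $n^\varepsilon$.

| | independent centered $\xi_n(\cdot)$ | fixed-state hypothesis | case $s=1$ |
|---|---|---|---|
| $\Delta_n(T)$ on bounded trajectories | $c_n^{1/2}$ | $c_n^{s/(2s+1)}$ | $c_n^{1/3}$ |
| (2) converges on bounded trajectories | $\alpha>\frac12$ | $\alpha>\frac{2s+1}{3s+1}$ | $\alpha>\frac34$ |
| smooth convex gradient algorithm converges | $\alpha>\frac12$ | $\alpha>\frac{s+1}{2s+1}$ | $\alpha>\frac23$ |
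| error at a strongly stable root ($g$ large if $\alpha=1$) | $c_n^{1/2}$ | $c_n^{s/(s+1)}$ | $c_n^{1/2}$ |

Section 2 states the hypothesis and establishes the first two lines. Section 3 treats the last two, together with linear regression. Section 4 shows that the bounds are optimal. In particular, it gives a stationary noise on the real line which is $2$-Lipschitz in $z$ and i.i.d. $N(0,1)$ at every $z$, with the following property. For $\alpha<2/3$, the gradient algorithm almost surely fails to converge, for *every* smooth convex function with more than one minimizer.

Averaging conditions at a fixed state go back to Kushner and Clark [11]; see also [12], Chapter 6. Combined with continuity in the state they give $\Delta_n(T)\to0$, so that qualitative fact is not new. Laruelle and Pagès [13] need averaging only for a few fixed functions of the data, but add a pathwise monotonicity condition.

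The usual quantitative results rely on a joint structure: martingale differences ([16], and recently [15]), a Poisson equation which is regular in the state [3], or mixing relative to one common filtration ([9], [5], [1]). Tadić [17] proves convergence to a single point from a bound on the noise along the trajectory; such a bound is what has to be found here. We know of no earlier determination of the exponents under fixed-state hypotheses alone.

Our upper bounds freeze the state on blocks, as in averaging theory and nonlinear Young integration [4]. The main counterexample exploits the net motion of a particle in a wave of zero mean. This effect is known as Stokes drift [10], and is related to the area anomaly of rough path theory [14]. The point of the construction is to produce the largest possible drift while leaving every fixed-state law exactly i.i.d.

All the longer proofs are gathered in Section 5. Throughout,

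$$\rho=\frac{s}{s+1},\qquad \beta=\frac{s}{2s+1},\qquad\text{so that}\qquad \frac{\beta}{\rho}=1-\beta=\frac1{1+\rho}=\frac{s+1}{2s+1}.$$

The letters $C$ and $\theta$ denote positive constants which may change from line to line. In pathwise arguments they may depend on the path.

## 2. WEAK DEPENDENCE AT EACH FIXED STATE

For $0<s\le1$ we use the following assumption.

**A($s$).** *There are random variables $H_n$, with $\sup_nEH_n^p<\infty$ for all $p$, such that*

$$|\xi_n(z)-\xi_n(z')|\le H_n|z-z'|^s\qquad\text{for all } z,z'.$$

*For each $p\ge2$ there is a constant $K_p$ such that, for all $a,m\ge1$ and all $z$,*

$$\Big\|\sum_{n=a}^{a+m-1}\xi_n(z)\Big\|_p\le K_p(1+|z|)\sqrt m. \tag{3}$$

No filtration appears, and in Sections 2 and 3 the variable $Z_1$ may depend on the noise in any way. Both notions of dependence used in [7] imply (3). Recall that for a centered real sequence $(X_n)$ with its own filtration $(\mathcal F_n)$ one sets $\gamma_r=\sup_n\|E(X_{n+r}\mid\mathcal F_n)\|_1$.

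**PROPOSITION 2.1.** *Let $(X_n)$ be any coordinate of $(\xi_n(z)/(1+|z|))$, and suppose it is centered. Then (3) holds under either of the following conditions, if its bounds are uniform in $z$ and in the coordinate.*

(a) *$\sup_n\|X_n\|_p<\infty$ for all $p$, and $\gamma_r=O(r^{-q})$ for all $q$.*

(b) *$(X_n)$ is bounded and weakly dependent in the sense of Doukhan and Louhichi* [8], *with coefficients $\varepsilon_r=O(r^{-q})$ for all $q$.*

*Proof.* Let $S$ be a sum of $m$ consecutive terms. The inequality of Dedecker and Doukhan [6] gives

$$\|S\|_p^2\le2pm\,\sup_i\ \|X_i\|_p\sum_{r\ge0}\|E(X_{i+r}\mid\mathcal F_i)\|_p .$$

Interpolation between $L^1$ and $L^{2p}$ bounds the $r$-th term by $C\gamma_r^{1/(2p-1)}$. This settles (a). In case (b) and for even $p$, the inequality of [8] (formula (11) of [7]) bounds $ES^p$ by a constant times the larger of $(m\sum\varepsilon_r)^{p/2}$ and $m\sum(r+1)^{p-2}\varepsilon_r$. ∎

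**THEOREM 2.2.** *Assume* **A($s$)**. *Almost surely on the event $\{\sup_n|Z_n|<\infty\}$:*

(i) *$\Delta_n(T)=O(n^{-\alpha\beta+\varepsilon})$ for all $T,\varepsilon>0$;*

(ii) *the series (2) converges if $\alpha>(2s+1)/(3s+1)$.*

The ODE method therefore applies for every $\alpha$. It locates the limit set, but it gives neither a rate nor convergence to one point of a continuum of equilibria. We turn to these questions now.

## 3. EXAMPLES OF APPLICATION

In this section the trajectory is not assumed to be bounded.

**3.1. Robbins–Monro algorithm.** Suppose that for some $z^*$ and $\mu>0$,

$$\langle h(z),z-z^*\rangle\le-\mu|z-z^*|^2\qquad\text{for all }z. \tag{4}$$

**THEOREM 3.1.** *Assume* **A($s$)** *and (4). If $\alpha=1$, assume also $g\mu\ge\rho$. Then, almost surely, $|Z_n-z^*|=O(n^{-\alpha\rho+\varepsilon})$ for every $\varepsilon>0$.*

**3.2. Gradient algorithm.** Here the minimizer need not be unique.

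**THEOREM 3.2.** *Let $h=-\nabla V$, where $V$ is convex, has a Lipschitz gradient and attains its minimum. Assume* **A($s$)** *and $\alpha>(s+1)/(2s+1)$. Then $(Z_n)$ converges almost surely to a minimizer of $V$.*

**3.3. Linear regression.** Let $(y_n,x_n)\in\mathbf R\times\mathbf R^d$ be bounded and stationary. Put $U=E(y_nx_n)$ and $\Sigma=E(x_nx_n^T)$. The algorithm $Z_{n+1}=Z_n+c_n(y_n-x_n^TZ_n)x_n$ has the form (1), with

$$h(z)=U-\Sigma z,\qquad \xi_n(z)=(y_nx_n-U)-(x_nx_n^T-\Sigma)z .$$

**COROLLARY 3.3.** *Suppose that $\Sigma$ is invertible, and that each scalar entry of $(y_nx_n-U)$ and of $(x_nx_n^T-\Sigma)$ has geometrically decaying coefficients $\gamma_r$ in its own filtration. If $\alpha=1$, suppose that $g\lambda_{\min}(\Sigma)\ge1/2$. Then, almost surely, $|Z_n-\Sigma^{-1}U|=O(n^{-\alpha/2+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* The proof of Proposition 2.1 applies to each entry, and the triangle inequality gives **A(1)**. Now use Theorem 3.1. ∎

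A lower bound on $g$ is needed when $\alpha=1$. If $x_n=1$, the $y_n$ are i.i.d. signs, $Z_1=0$ and $g<1/2$, the martingale convergence theorem shows that $n^gZ_n$ has a nondegenerate limit. The rate $O(n^{-1/2})$ stated for small gains in [7], Proposition 6.1, therefore does not hold in general, and we do not use it.

## 4. ERRORS WHICH ARE INDEPENDENT AT EACH FIXED STATE

Let $d=1$ and $m_k=2^{k!}$ for $k\ge1$. Consider a partition $\Pi$ of the time axis into intervals, called blocks. Each block has a *level* $k\ge1$ and length $2m_k$. Let $(G_n)$ be i.i.d. $N(0,1)$ and independent of $\Pi$.

For a block $B$ of level $k$, with first half $B'$ and second half $B''$, put

$$m=m_k,\qquad \omega=(-1)^km^{1/(2s)},\qquad W=m^{-1/2}\Big(\sum_{B'}G_n+i\sum_{B''}G_n\Big),\qquad \chi=\mathbf 1_{\{|W|\le1\}},$$

and define

$$\xi_n(z)=G_n+m^{-1/2}\chi\times\begin{cases}\operatorname{Re}\,[W(e^{i\omega z}-1)],&n\in B',\\ \operatorname{Im}\,[W(e^{i\omega z}-1)],&n\in B''.\end{cases} \tag{5}$$

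Passing from $(G_n)_{n\in B}$ to $(\xi_n(z))_{n\in B}$ replaces $W$ by $We^{i\omega z\chi}$ and leaves the orthogonal component unchanged. This preserves the standard Gaussian law. Given $\Pi$, different blocks are independent. Hence $(\xi_n(z))_n$ is i.i.d. $N(0,1)$ for every $z$. Moreover,

$$|\xi_n(z)-\xi_n(z')|\le m^{-1/2}\min(2,|\omega|\,|z-z'|)\le2|z-z'|^s,\qquad \xi_n(0)=G_n. \tag{6}$$

So **A($s$)** holds for every choice of $\Pi$.

**THEOREM 4.1.** *Let $0<s\le1$. There is a random partition for which the noise (5) is stationary and ergodic, depends only on $s$, and has the following properties for every $g>0$ and every $Z_1$ independent of $(\Pi,G)$.*

(i) *Let $h=-V'$, where $V$ is convex, has a Lipschitz derivative and has more than one minimizer. If $\alpha<(s+1)/(2s+1)$, then almost surely $(Z_n)$ has no finite limit.*

(ii) *Let $s<1$, and let $h$ be Lipschitz with $h(z^*)=0$. Then, almost surely, $\limsup n^{\alpha\rho+\varepsilon}|Z_n-z^*|=\infty$ for every $\varepsilon>0$.*

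*There is also a deterministic partition, depending on $s,g,\alpha,L$, for which* (i) *extends to $\alpha=(s+1)/(2s+1)$ and* (ii) *improves to $\limsup n^{\alpha\rho}|Z_n-z^*|>0$ a.s.*

For $s=1$, the exponent of Theorem 3.1 is already optimal for additive i.i.d. noise. Theorems 3.2 and 4.1 combine into an exact criterion.

**COROLLARY 4.2.** *Let $V:\mathbf R\to\mathbf R$ be convex, with a Lipschitz derivative and more than one minimizer, and let $Z_1$ be deterministic. The gradient algorithm converges almost surely for every noise satisfying* **A($s$)** *if and only if $\alpha>(s+1)/(2s+1)$.*

The optimality of Theorem 2.2 requires a trajectory that keeps moving. The noise in the next result is not stationary.

**THEOREM 4.3.** *Let $0<s\le1$, $g>0$ and $1/2<\alpha\le1$. There are a linear map $h$ on $\mathbf R^5$, a point $Z_1$, and a noise satisfying* **A($s$)** *which is i.i.d. Gaussian at every fixed state, such that almost surely:*

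(i) *$(Z_n)$ is bounded and $\limsup n^{\alpha\beta}\Delta_n(1)>0$;*

(ii) *the series (2) diverges if $\alpha\le(2s+1)/(3s+1)$.*

## 5. PROOFS

**5.1. Two lemmas.** Assume **A($s$)**.

**LEMMA 5.1.** *Let $0<\varepsilon<1$. Almost surely, for all large $a$,*

$$\max_{a\le n<2a}H_n\le a^\varepsilon,\qquad \Big|\sum_{n=a}^{a+m-1}\xi_n(Z_a)\Big|\le a^\varepsilon(1+|Z_a|)\sqrt m\quad(1\le m\le a).$$

*Proof.* By Markov's inequality and the Borel–Cantelli lemma, $H_n+|\xi_n(0)|\le n^{\varepsilon/2}$ for large $n$. This gives the first bound. It also gives $1+|Z_{n+1}|\le(1+Cn)(1+|Z_n|)$ for large $n$, so that $|Z_a|\le e^{a^2}$ for large $a$.

The ball of radius $e^{a^2}$ meets $O(a^2)$ shells $\{2^j\le1+|z|<2^{j+1}\}$. In the $j$-th shell choose a net of mesh $2^ja^{-1/s}$ with $O(a^{d/s})$ points. By (3), the probability that

$$\Big|\sum_{n=a}^{a+m-1}\xi_n(z')\Big|>a^{\varepsilon/2}(1+|z'|)\sqrt m$$

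for some $m\le a$ and some net point $z'$ is $O(a^{3+d/s-p\varepsilon/2})$. This is summable for large $p$.

Every $z$ in the ball has a net point $z'$ with $|z-z'|\le a^{-1/s}(1+|z|)$. Replacing $z'$ by $z$ changes the sum by at most $m(2a)^{\varepsilon/2}a^{-1}(1+|z|)$. The second bound thus holds simultaneously for all $z$ in the ball, and in particular for $z=Z_a$. ∎

**LEMMA 5.2.** *Let $0<\varepsilon<1$. Almost surely, the following holds for all large $a$ and all $1\le m\le a$. Put*

$$Y=Z_a,\qquad t=\sum_{n=a}^{a+m-1}c_n,\qquad \kappa=c_am^{1/(2\rho)}.$$

*If $a^\varepsilon\kappa\le1/4$, then for $1\le j\le m$ the two vectors*

$$\sum_{n=a}^{a+j-1}c_n\xi_n(Z_n)\qquad\text{and}\qquad Z_{a+j}-Y-h(Y)\sum_{n=a}^{a+j-1}c_n$$

*have norm at most*

$$6a^\varepsilon t\,\big[(1+|Y|)m^{-1/2}+\kappa|h(Y)|\big]. \tag{7}$$

*Proof.* Put $K=a^\varepsilon$ and $M=1+|Y|$. We may assume $K\ge L$. Note that $t\le c_am\le2t$ and $t\le tm^{(1-s)/(2s)}\le\kappa$. Let $\mathcal E$ be the largest of the norms in question, and let $D=\max_{j\le m}|Z_{a+j}-Y|$. Then $D\le t|h(Y)|+\mathcal E$.

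By Abel summation and Lemma 5.1, the partial sums of $c_n\xi_n(Y)$ are at most $c_aKM\sqrt m\le2KMtm^{-1/2}$. Replacing $\xi_n(Y)$ by $\xi_n(Z_n)$ costs at most $tKD^s$. Comparing $D$ with $m^{-1/(2s)}$ gives

$$D^s\le m^{-1/2}+m^{(1-s)/(2s)}D,\qquad\text{so}\qquad tKD^s\le Ktm^{-1/2}+K\kappa D .$$

Replacing $h(Y)$ by $h(Z_n)$ costs at most $LtD\le K\kappa D$. Altogether,

$$\mathcal E\le3KMtm^{-1/2}+2K\kappa\big(t|h(Y)|+\mathcal E\big).$$

Since $2K\kappa\le1/2$, we obtain (7). ∎

In each of the next three proofs we choose a length $m(a)$, start from a large $a_0$, and set $a_{j+1}=a_j+m(a_j)$. The quantities of Lemma 5.2 for the $j$-th block are denoted by $m_j,Y_j,t_j,\kappa_j$. Thus

$$Y_{j+1}=Y_j+t_jh(Y_j)+e_j,$$

where $|e_j|$ is bounded by (7).

**5.2. Proof of Theorem 2.2.** Take $m(a)=\lfloor a^{2\alpha\beta}\rfloor$ and $\varepsilon<\alpha\beta$. Both $m_j^{-1/2}$ and $\kappa_j$ are $O(a_j^{-\alpha\beta})$, so Lemma 5.2 applies, and $t_j\to0$. On a bounded trajectory, all partial sums of (2) within the $j$-th block are $O(t_ja_j^{\varepsilon-\alpha\beta})$.

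Taking $a_0=n$ and adding over the blocks gives (i). If $\alpha(1+\beta)>1$ and $\varepsilon$ is small, then $\sum_jt_ja_j^{\varepsilon-\alpha\beta}\le C\sum_nn^{\varepsilon-\alpha(1+\beta)}<\infty$. This gives (ii). ∎

**5.3. Proof of Theorem 3.1.** By (4) and continuity, $h(z^*)=0$. Fix $0<\varepsilon<\alpha\rho/2$ and take $m(a)=\lfloor a^{2\alpha\rho-2\varepsilon}\rfloor$. Then $m_j/a_j\to0$ and $a_j^\varepsilon\kappa_j\le ga_j^{-\varepsilon}\to0$, because $\rho\le1/2$.

Put $r_j=|Y_j-z^*|$ and $\varphi_j=a_j^{2\varepsilon-\alpha\rho}$. From (4) and (7),

$$|Y_j+t_jh(Y_j)-z^*|\le(1-\mu t_j+L^2t_j^2/2)\,r_j,\qquad |e_j|\le Ct_j\varphi_j+o(t_j)\,r_j .$$

On the other hand,

$$\varphi_{j+1}\ge\varphi_j\big(1-(\alpha\rho-2\varepsilon)m_j/a_j\big),\qquad m_j/a_j\sim t_ja_j^{\alpha-1}/g .$$

By the assumption on $g$, there are $0<\mu'<\mu''<\mu$ such that, for large $j$,

$$\varphi_{j+1}\ge(1-\mu't_j)\varphi_j,\qquad r_{j+1}\le(1-\mu''t_j)r_j+Ct_j\varphi_j .$$

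By induction, $r_j\le R\varphi_j$ for a large enough $R\ge C/(\mu''-\mu')$. Lemma 5.2 extends the bound $O(\varphi_j)$ to the whole $j$-th block. Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

**5.4. Proof of Theorem 3.2.** Put $\delta=\alpha+\beta-1>0$. Take $m(a)=\lfloor a^{2\beta}\rfloor$ and $\varepsilon=\delta/4$. Then $t_j\le\kappa_j\le ga_j^{-\delta}$, and Lemma 5.2 applies. Fix a minimizer $z^*$ and write

$$\tau_j=\sum_{n<a_j}c_n,\qquad F_j=V(Y_j)-V(z^*),\qquad r_j=|Y_j-z^*|,\qquad M_j=1+r_j,$$

$$\nu_j=t_j/\tau_{j+1},\qquad u_j=\tau_{j+1}|\nabla V(Y_j)|,\qquad \eta_j=a_j^{-\delta/2}.$$

We have $\tau_{j+1}m_j^{-1/2}=O(a_j^{-\delta}\log a_j)$. For large $j$, (7) therefore gives

$$|e_j|\le\eta_j\nu_j(M_j+u_j). \tag{8}$$

Also $\tau_{j+1}\ge a_jc_{a_j}$, so $\nu_j\le m_j/a_j$ and

$$\sum_j\eta_j\nu_j\le C\sum_nn^{-1-\delta/2}<\infty. \tag{9}$$

Let $j$ be so large that $Lt_j\le1/4$ and $\eta_j\le1/48$. Since $\nabla V$ is Lipschitz,

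$$F_{j+1}\le F_j-\tfrac12t_j|\nabla V(Y_j)|^2+2|e_j|^2/t_j .$$

Multiplying by $\tau_{j+1}=\tau_j+t_j$ and using (8), we get

$$\tau_{j+1}F_{j+1}\le\tau_jF_j+t_jF_j-\tfrac14\nu_ju_j^2+4\eta_j^2\nu_jM_j^2. \tag{10}$$

Convexity and the inequality $|\nabla V(Y_j)|^2\le2LF_j$ give

$$|Y_j-t_j\nabla V(Y_j)-z^*|^2\le r_j^2-t_jF_j. \tag{11}$$

Hence

$$r_{j+1}^2\le r_j^2-t_jF_j+2r_j|e_j|+|e_j|^2\le r_j^2-t_jF_j+6\eta_j\nu_j(M_j^2+u_j^2). \tag{12}$$

We use the classical Lyapunov function of convex gradient flows, $\Psi_j=1+\tau_jF_j+r_j^2$. Adding (10) and (12), and noting that $M_j^2\le2\Psi_j$, we find

$$\Psi_{j+1}\le(1+20\eta_j\nu_j)\Psi_j-\tfrac18\nu_ju_j^2 .$$

By (9), $(\Psi_j)$ is bounded and $\sum\nu_ju_j^2<\infty$. Thus $(Y_j)$ is bounded, $F_j\to0$, and $\sum|e_j|<\infty$ by (8).

Inequality (11) holds for every minimizer $z$, so $|Y_{j+1}-z|\le|Y_j-z|+|e_j|$. Therefore $|Y_j-z|$ converges for every minimizer $z$. Choosing for $z$ a cluster point of $(Y_j)$, which is a minimizer, we get $Y_j\to z$. Finally, on the $j$-th block Lemma 5.2 gives

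$$|Z_n-Y_j|\le\nu_ju_j+\eta_j\nu_j(M_j+u_j)\longrightarrow0 .\qquad∎$$

**5.5. Proof of Theorem 4.1.** From now on $m_k=2^{k!}$, as in Section 4. We condition on $\Pi$ and $Z_1$, and reveal the variables $G_n$ block by block.

Consider a block $B=[a,a+2m)$ with $2m\le a$. Write $E_B$ for expectation given the earlier blocks, and put

$$c=c_a,\qquad t=cm,\qquad \ell=c\sqrt m,\qquad \kappa=|\omega|\ell=cm^{1/(2\rho)}\ge t,$$

$$R_B=\sum_Bc_n\xi_n(Z_n),\qquad P_B=\min\Big(6\ell,\ \sum_Bc_n|h(Z_n)|\Big).$$

The steps on $B$ lie in $[c/2,c]$. Let $q=E[\chi(\operatorname{Re}W)^2]$, an absolute constant in $(0,1)$.

**LEMMA 5.3.** *There is $\kappa_0=\kappa_0(L)\in(0,1)$ with the following property. If $\kappa\le\kappa_0$ and $\sigma=\pm1$, then $X_B=\sigma R_B+P_B$ satisfies $E_BX_B^2\le C\ell^2$ and*

$$E_BX_B\ge\begin{cases}q\kappa\ell/8&\text{if }\sigma\omega>0,\\-2\kappa\ell&\text{if }\sigma\omega<0.\end{cases}$$

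*Proof.* Put $\tilde G_n=\xi_n(Z_a)$ and $\tilde W=We^{i\omega Z_a\chi}=A'+iA''$. The point $Z_a$ is determined by the earlier blocks. So, conditionally on them, the $\tilde G_n$, $n\in B$, are i.i.d. $N(0,1)$. Moreover,

$$A'=m^{-1/2}\sum_{B'}\tilde G_n,\qquad A''=m^{-1/2}\sum_{B''}\tilde G_n,\qquad \chi=\mathbf 1_{\{|\tilde W|\le1\}}.$$

With $D_n=Z_n-Z_a$, the difference $\xi_n(Z_n)-\tilde G_n$ is the real part (on $B'$) or the imaginary part (on $B''$) of

$$m^{-1/2}\chi\,\tilde W(e^{i\omega D_n}-1). \tag{13}$$

In particular $|R_B-\sum_Bc_n\tilde G_n|\le4\ell$. This proves the second moment bound and shows that $|E_BR_B|\le4\ell$.

Let $S_n=\sum_{j=a}^{n-1}c_j\tilde G_j$, $S=\max_B|S_n|$ and $D=\max_B|D_n|$. Doob's inequality gives $E_BS^2\le8\ell^2$. By (1) and (13),

$$\Big|D_n-S_n-h(Z_a)\sum_{j=a}^{n-1}c_j\Big|\le2(L+1)\kappa D. \tag{14}$$

We take $\kappa_0\le1/(8(L+1))$. Then $D\le2S+4t|h(Z_a)|$.

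*Case 1: $t|h(Z_a)|\ge12\ell$.* Here

$$\sum_Bc_n|h(Z_n)|\ge t\big(|h(Z_a)|-LD\big)\ge6\ell-2LtS .$$

So $E_BP_B\ge5\ell$ and $E_BX_B\ge\ell$, for either sign $\sigma$.

*Case 2: $t|h(Z_a)|<12\ell$.* Here $E_BD^2\le C\ell^2$. Using $|e^{ix}-1-ix|\le x^2/2$ in (13), we obtain

$$\Big|R_B-\sum_Bc_n\tilde G_n-\frac{\chi\omega}{\sqrt m}\Big(A'\sum_{B''}c_nD_n-A''\sum_{B'}c_nD_n\Big)\Big|\le\ell\omega^2D^2 .$$

The right-hand side has mean at most $C\kappa^2\ell$. Now replace $D_n$ by $S_n+h(Z_a)\sum_{j=a}^{n-1}c_j$. By (14), this changes the mean of the expression by at most $C(L+1)\kappa^2\ell$.

By symmetry, $E_B(\chi A')=E_B(\chi A'')=E_B(\chi A'A'')=0$. In particular, the terms containing $h(Z_a)$ have mean zero. Also $E_B(\tilde G_j\mid\tilde W)$ equals $A'/\sqrt m$ on $B'$ and $A''/\sqrt m$ on $B''$. Consequently,

$$E_B(\chi A''S_n)=0\quad(n\in B'),\qquad E_B(\chi A'S_n)=\frac q{\sqrt m}\sum_{B'}c_j\quad(n\in B'').$$

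It follows that

$$\Big|E_BR_B-\frac{q\omega}m\sum_{B'}c_j\sum_{B''}c_j\Big|\le C(L+1)\kappa^2\ell .$$

The main term has the sign of $\omega$, and its modulus lies between $q\kappa\ell/4$ and $q\kappa\ell$. For small $\kappa_0$ the error is at most $q\kappa\ell/8$. Since $P_B\ge0$, the lemma follows. ∎

In all the cases of Theorem 4.1 we have $2\alpha\rho<1$. Let $N_k$ be the least integer $N$ with $c_Nm_k^{1/(2\rho)}\le\kappa_0$, and let $J_k=[N_k,2N_k)$. Then $m_k\asymp N_k^{2\alpha\rho}$, so $m_k/N_k$ is bounded by a constant times a negative power of $m_k$.

**LEMMA 5.4.** *Suppose that, for all large $k$, the blocks of level $k$ contained in $J_k$ cover at least $p_kN_k$ points, where $\inf_k2^kp_k>0$. Then there is $\theta>0$ such that almost surely, for all large $k$,*

$$(-1)^k\sum_{J_k}c_n\xi_n(Z_n)+\sum_{J_k}c_n|h(Z_n)|\ge\theta\,p_kN_k^{1-\alpha-\alpha\rho}. \tag{15}$$

*Proof.* Write $N=N_k$, $\sigma=(-1)^k$ and $T_k=Nc_Nm_k^{-1/2}\asymp N^{1-\alpha-\alpha\rho}$. Note that $p_k=m_k^{-o(1)}$. We divide the blocks meeting $J_k$ into three classes.

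(a) *Blocks of level $k$ contained in $J_k$.* There are at least $p_kN/(2m_k)$ of them. Each has $\kappa_0/3\le\kappa\le\kappa_0$ and $\ell\ge c_N\sqrt{m_k}/2$. By Lemma 5.3, the sum of their $E_BX_B$ is at least $\theta_1p_kT_k$, for a constant $\theta_1>0$.

(b) *Blocks of lower level contained in $J_k$.* Lemma 5.3 applies to these too. The sum of their $E_BX_B$ is at least $-2Nc_N^2m_{k-1}^{1+1/(2s)}$. Since $c_N\le1/m_k$ and $m_{k-1}=m_k^{1/k}$, this quantity is $o(p_kT_k)$.

(c) *All other blocks.* For these put $X_B=\sigma\sum_{B\cap J_k}c_nG_n$, which is conditionally centered. By (6), $|\xi_n(Z_n)-G_n|\le2m_j^{-1/2}$ on a block of level $j$. At most two blocks of this class have level at most $k$. The total error made in replacing $\xi_n(Z_n)$ by $G_n$ is therefore at most

$$2Nc_Nm_{k+1}^{-1/2}+8c_N\sqrt{m_k}=o(p_kT_k).$$

The left-hand side of (15) is thus at least

$$\sum_B(X_B-E_BX_B)+(\theta_1-o(1))\,p_kT_k .$$

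The terms of this sum are martingale differences, with total variance at most $CNc_N^2$. By Chebyshev's inequality, its modulus exceeds $\theta_1p_kT_k/2$ with probability at most $Cm_k/(p_k^2N_k)$. These probabilities are summable, and the Borel–Cantelli lemma concludes the proof. ∎

*Choice of the partition.* For the stationary noise, let $\Pi$ be the stationary renewal partition of $\mathbf Z$ whose blocks have level $k$ with probability $\pi_k$ proportional to $2^{-k}/m_k$. The mean block length $\bar m$ is finite. The noise is then a stationary regenerative process with i.i.d. cycles, and hence is ergodic.

Number consecutively the blocks which start at positive times. By the strong law of large numbers, for large $k$ the window $J_k$ contains all those with index between $5N_k/(4\bar m)$ and $7N_k/(4\bar m)$. The number of blocks of level $k$ among them is binomial, with mean of order $2^{-k}N_k/m_k$. The reciprocals of these means are summable. By Chebyshev's inequality, almost surely this number eventually exceeds half its mean. So Lemma 5.4 applies to almost every $\Pi$, with $p_k=\theta2^{-k}=N_k^{-o(1)}$.

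For the deterministic partition, note that the windows $J_k$ are eventually disjoint and that all block lengths are multiples of $2m_1=4$. For large $k$, cover at least half of $J_k$ by blocks of level $k$. Fill the remaining times with blocks of level $1$. Lemma 5.4 applies with $p_k=1/2$.

*Proof of* (i). The function $h=-V'$ is nonincreasing and vanishes on a nondegenerate interval. Every real point therefore has a neighborhood on which $h\ge0$ or one on which $h\le0$. Suppose that $Z_n$ converges on a path satisfying (15). For all large $k$ of the appropriate parity, the left-hand side of (15) then equals $(-1)^k(Z_{2N_k}-Z_{N_k})$, which tends to zero.

The right-hand side tends to infinity if $\alpha(1+\rho)<1$. For the deterministic partition it is a positive constant if $\alpha(1+\rho)=1$. In both cases we have a contradiction.

*Proof of* (ii). Let $d_k=\max_{N_k\le n\le2N_k}|Z_n-z^*|$. By (1), the left-hand side of (15) is at most

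$$2d_k+2Ld_k\sum_{J_k}c_n\le CN_k^{1-\alpha}d_k .$$

Hence $d_k\ge\theta p_kN_k^{-\alpha\rho}$ for large $k$. This gives the assertion for both partitions. ∎

**5.6. Proof of Theorem 4.3.** Identify $\mathbf R^5$ with $\mathbf C^2\times\mathbf R$, and write $z=(u,w)$ with $u=(u^1,u^2)$. Take

$$h(z)=(iu^1,\ i\sqrt2\,u^2,\ -w),\qquad Z_1=(1,1,0),\qquad \xi_n(z)=(0,0,\zeta_n(u)).$$

The component $u_n$ of $Z_n$ is deterministic. Since $\sum c_n^2<\infty$, the moduli of $u_n^1$ and $u_n^2$ stay in a compact subset of $[1,\infty)$. At step $n$ their arguments increase by $\arctan c_n$ and $\arctan(\sqrt2c_n)$.

For large $k$ put

$$N=4^k,\quad c=c_N,\quad m=\lceil c^{-2\beta}\rceil,\quad \ell=cm,\quad N'=\min(N,\lfloor\sqrt m/c\rfloor),\quad T=cN'.$$

Then $\ell\to0$, $\ell^s\asymp m^{-1/2}$, $N'/m\to\infty$, and $\theta\le T\le\sqrt m$. Cut $[N,N+N')$ into consecutive intervals of length $m$, and keep every second complete one. Call the retained intervals $I_1,I_2,\dots$. They cover at least $N'/3$ points.

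*The sets $U_j=\{u_n:n\in I_j\}$ are well separated.* The bound $|\sqrt2p-p'|\ge1/(4|p|)$, valid for integers $p\ne0$ and $p'$, implies

$$\operatorname{dist}(t,2\pi\mathbf Z)+\operatorname{dist}(\sqrt2t,2\pi\mathbf Z)\ge\theta\min(t,1/t),\qquad t>0 .$$

Let $n<n'$ lie in different intervals $I_j$, and put $t=\sum_{r=n}^{n'-1}c_r$. Then $\ell/2\le t\le\sqrt m$, so $\min(t,1/t)\ge\theta\ell$ because $s\le1$. Between times $n$ and $n'$ the two arguments increase by $t$ and $\sqrt2t$, up to errors $O(c^2\sqrt m)=o(\ell)$. Hence the sets $U_j$ are at mutual distance at least $2\theta_2\ell$, for a constant $\theta_2>0$. At each point $u$, at most one of the functions

$$\psi_j(u)=\frac\pi2\Big(1-\frac{\operatorname{dist}(u,U_j)}{\theta_2\ell}\Big)_+$$

is nonzero.

*The noise.* Let all the variables $G_n$ and $\Gamma_k$ be independent $N(0,1)$, and put $A_j=m^{-1/2}\sum_{I_j}G_n$. Define

$$\zeta_n(u)=G_n+m^{-1/2}\big[(\cos\psi_j(u)-1)A_j+\Gamma_k\sin\psi_j(u)\big],\qquad n\in I_j,$$

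and $\zeta_n(u)=G_n$ at all other times.

Fix $u$. For each $k$, at most one interval $I_j$ is modified, and the modification replaces $A_j$ by $A_j\cos\psi_j(u)+\Gamma_k\sin\psi_j(u)$. So $(\zeta_n(u))_n$ is i.i.d. $N(0,1)$. Since $m^{-1/2}\asymp\ell^s$, the function $\zeta_n$ is $s$-Hölder with constant $C(|A_j|+|\Gamma_k|)$. Thus **A($s$)** holds.

*The trajectory.* For $n\in I_j$ we have $\zeta_n(u_n)=G_n+m^{-1/2}(\Gamma_k-A_j)$. By the Borel–Cantelli lemma, $\zeta_n(u_n)-G_n\to0$ almost surely. Also $\sum c_nG_n$ converges almost surely. The recursion $w_{n+1}=(1-c_n)w_n+c_n\zeta_n(u_n)$ then gives $w_n\to0$, so $(Z_n)$ is bounded.

The sums $Q_k=\sum_{n=N}^{N+N'-1}c_n\zeta_n(u_n)$ are independent centered Gaussian variables. The coefficient of $\Gamma_k$ in $Q_k$ is at least $Tm^{-1/2}/6$. Therefore, almost surely,

$$|Q_k|\ge Tm^{-1/2}/6\qquad\text{for infinitely many }k .$$

The range of summation splits into $O(T)$ intervals, on each of which the steps add up to at most $1$. So $\Delta_n(1)\ge\theta m^{-1/2}\ge\theta n^{-\alpha\beta}$ infinitely often, which proves (i).

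If $\alpha(1+\beta)\le1$, then $cN\ge\theta\sqrt m$, and so $T\ge\theta\sqrt m$. In this case $Q_k$ does not tend to zero, which proves (ii). ∎
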